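\documentclass[12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\diff}{{\rm d}}
\newcommand{\Jper}{J_{\rm per}}
\newcommand{\Jpoi}{J_{\rm Poi}}

\title[Poisson, periodic and optimal discount calendars]{Poisson, Periodic and Optimal Discount Calendars in an Inventory System with Two Supply Modes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.} A single item can be ordered at any time at a regular price, or at certain discount times at a lower price. The discount times are often taken to be Poisson, partly as a tractable substitute for evenly spaced times. This study compares the long-run average costs of discount calendars with a common frequency. For linear holding and backorder costs and any L\'evy demand with positive mean and finite variance, the periodic calendar costs at most $\frac43J_*+J_0$, and unannounced Poisson discounts cost at most $2(1+1/\rho)\log(1+\rho)J_*+J_0$. Here $J_*$ is the infimum of the cost over calendars announced in advance, $\rho$ is an effective ratio of shortage cost to holding cost, and $J_0\le J_*$ is the cost under a permanent discount, which vanishes for non-decreasing demand. Both coefficients of $J_*$ are best possible. For non-decreasing demand and convex costs, the periodic calendar is never worse than Poisson discounts. In that setting we also determine when it is optimal for all costs and frequencies. Without the regular mode, this happens exactly when the square root of the integrated L\'evy tail is convex. With the regular mode, it happens exactly when the demand has no jumps.

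\smallskip
\noindent AMS 2020 Subject Classifications: 60G51, 93E20, 90B05.

\section{Introduction}

Some suppliers run promotions on a published schedule, while others offer them without warning. A retailer who knows the date of the next promotion can buy just enough to reach it, and can let backorders build up as it approaches. A retailer who does not must carry safety stock or pay the regular price. The value of a stream of discounts therefore depends on its timing as well as on its frequency.

Inventory models with random discounts go back to Hurter and Kaminsky \cite{HK}. Zheng \cite{Zheng}, Moinzadeh \cite{Moin} and Feng and Sun \cite{FS} studied versions with Poisson discount times and Poisson or constant demand. Recently, P\'erez, Yamazaki and Zhang \cite{PYZ} treated spectrally positive L\'evy demand with proportional ordering costs, and proved that a hybrid barrier policy is optimal. They give two reasons for the Poisson assumption: it leads to semi-explicit formulas, and, following \cite{LYZ}, it may approximate the model with constant inter-arrival times.

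The second reason raises two questions. How far can the Poisson model be from the periodic one? And is even spacing in fact the best timing for the buyer?

\subsection{Our model.}
We keep the two supply modes of \cite{PYZ}, with no lead times or fixed costs, and let the discount times be arbitrary. Demand is a L\'evy process, which may have jumps of both signs. Since frequency is a long-run notion, we use the average cost in place of the discounted cost. For a frequency $\lambda$, we compare the optimal cost $\Jpoi$ under unannounced Poisson discounts, the optimal cost $\Jper$ under evenly spaced discounts, and the infimum $J_*$ over all calendars announced in advance.

\subsection{Contributions and method.}
First let the holding and backorder costs be linear, with rates $h$ and $p$, and let $K$ be the difference between the two prices. For every L\'evy demand with positive mean and finite variance, Theorems \ref{T:per} and \ref{T:poi} give
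\begin{equation}\label{main}
\Jper\le \tfrac43J_*+J_0,\qquad \Jpoi\le C(\rho)J_*+J_0,
\end{equation}
where
\begin{equation}\label{Crho}
\rho:=\frac{\min(p,\lambda K)}{h},\qquad C(\rho):=2\Big(1+\frac1\rho\Big)\log(1+\rho).
\end{equation}
The term $J_0$ is the cost when the discount is permanent. It is at most $J_*$, and it is zero when the demand is non-decreasing. Neither $4/3$ nor $C(\rho)$ can be lowered, even within the demand class of \cite{PYZ} (Proposition \ref{P:sharp}). In particular, the worst-case ratio $\Jpoi/\Jper$ for given $\rho$ lies between $C(\rho)$ and $C(\rho)+1$, and it equals $C(\rho)$ for non-decreasing demand.

Next let the demand be non-decreasing and the cost be convex. Then $\Jper\le\Jpoi$ (Theorem \ref{T:nbue}), and Theorem \ref{T:iff} identifies the demands for which even spacing is optimal for all costs and frequencies. Without the regular mode, the condition is that $x\mapsto(\int(z-x)^+\nu(\diff z))^{1/2}$ be convex, where $\nu$ is the L\'evy measure. It holds for gamma demand and fails for Poisson demand. With the regular mode, the condition is that there be no jumps at all.

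The analysis proceeds as follows:
\begin{enumerate}
\item The cost of any calendar is bounded below using affine minorants of the optimal cost $g(\ell)$ of one interval of length $\ell$.
\item The demand is replaced by a stationary version of its running maximum, which is non-decreasing and smaller in convex order. This costs at most $J_0$.
\item Short intervals are compared with longer ones by scaling. For Poisson discounts, this is combined with inequalities for the cost of a single unit.
\item The convexity of $g$ is decided by coupling jumps and by a short-interval limit.
\end{enumerate}

Two questions remain open for demand that can decrease: whether $J_0$ can be dropped from \eqref{main}, and when even spacing is exactly optimal.

\subsection{Literature review}
The closest works are \cite{PYZ} and its single-mode predecessor \cite{PYB}. Both solve the Poisson model for spectrally positive, non-monotone demand. Periodic review with emergency orders was studied in \cite{CG}, and the effect of the regularity of deals on purchasing in \cite{Krishna}. Poisson and evenly spaced sampling of a Brownian maximum were compared asymptotically in \cite{JvL}. We know of no earlier sharp comparison of the optimal costs. The second bound in \eqref{main} is a prophet inequality in the spirit of \cite{KS}, in which the prophet chooses the calendar but does not foresee the demand.

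The optimality of regular spacing is a classical theme in queueing \cite{Hajek}. Here it amounts to the convexity of $g$. Rao \cite{Rao} stated that the average cost of a periodic order-up-to policy is jointly convex in the level and the period, and Liu and Song \cite{LS} showed that this is false. Theorem \ref{T:iff}(1) gives the exact condition for the optimized cost per cycle to be convex in the period for all convex costs.

Several of our tools are borrowed. Following a single unit is an idea of Axs\"ater \cite{Ax}. The comparison of L\'evy processes through their generators is as in \cite{BR}, and the comparison of time and event averages is as in \cite{KoS}. Lemma \ref{L:J0} is an average-cost version of the optimality of reflection \cite{NY}.

\subsection{Outline}
Section 2 formulates the problem and Section 3 develops the basic cost bounds. Sections 4 and 5 treat the periodic and Poisson calendars. Section 6 characterizes the optimality of even spacing, and Section 7 gives examples. Technical proofs are collected in the appendix.

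\section{Problem setting}
The cumulative demand $D=(D(t);t\ge0)$ is a L\'evy process with $D(0)=0$, and $f(x)$ is the cost per unit time at inventory level $x$. The following is assumed throughout.

\begin{assumption}\label{A}
We have $\mu:=\E D(1)>0$ and $\E|D(1)|^m<\infty$ for some $m\ge2$. The function $f:\mathbb R\to\mathbb R$ is convex with $\min f=0$, and as $|x|\to\infty$ we have $f(x)\to\infty$ and $f(x)=O(|x|^m)$.
\end{assumption}

Costs are called \emph{linear} if $f(x)=hx^++px^-$ with $h,p>0$.

A \emph{calendar} is a sequence $0=T(0)<T(1)<\cdots\to\infty$, possibly random, and independent of $D$. Let $N(t)$ count its points in $(0,t]$. Its \emph{frequency} is $\limsup_{t\to\infty}\E N(t)/t$. At time $t$ the buyer knows $D$ and $N$ on $[0,t]$ and the outcome of an independent randomization. If the calendar is \emph{announced}, the buyer also knows all of it from time zero. The resulting filtration is denoted by $(\mathcal F(t))$.

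A \emph{policy} consists of an integrable $\mathcal F(0)$-measurable initial stock $Y(0)$ and adapted, non-decreasing, right-continuous processes $R_c,R_p$ starting from zero, where $R_p$ increases only at the times $T(i)$. These are the cumulative regular and discounted orders. The inventory is $Y=Y(0)-D+R_c+R_p$, and the cost is
\begin{equation}\label{cost}
\limsup_{t\to\infty}\frac1t\,\E\Big[\int_0^tf(Y(s))\,\diff s+KR_c(t)\Big].
\end{equation}
Here $K=K_c-K_p>0$ is the excess of the regular unit price over the discounted one. We have left out the amount $K_p\mu$, which every policy with $\E Y(t)=o(t)$ pays. The value $K=\infty$ is allowed and means that $R_c\equiv0$.

Let $\Jper(\lambda)$ be the infimum of \eqref{cost} for the calendar $T(i)=i/\lambda$, and let $\Jpoi(\lambda)$ be the infimum for an unannounced Poisson calendar of rate $\lambda$. Let $J_*(\lambda)$ be the infimum over all policies and all announced calendars of frequency at most $\lambda$. Clearly $J_*\le\min(\Jper,\Jpoi)$. A change of time unit reduces $\lambda$ to $1$ and replaces $K$ by $\lambda K$.

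Finally, let $\xi$ be independent of $D$ and of the calendar, with the law of $\sup_{t\ge0}(-D(t))$. Kingman's bound \cite{King}, applied to finer and finer skeletons of $D$, gives $\E\xi\le\operatorname{Var}D(1)/(2\mu)<\infty$. For linear costs, define
\[
J_0:=\min_{a\in\mathbb R}\E f(a+\xi).
\]
If $D$ is non-decreasing, then $\xi=0$ and $J_0=0$.

\section{Expected costs}

\subsection{A single interval.}
For $\ell>0$, let
\begin{equation}\label{g}
g(\ell):=\inf_{b,R}\E\Big[\int_0^\ell f(b-D(t)+R(t))\,\diff t+KR(\ell-)\Big],
\end{equation}
where $b\in\mathbb R$ and $R\ge0$ is non-decreasing, right-continuous and adapted to $D$. Note that $g(0+)=0$.

\begin{lemma}\label{L:lower}
The function $g$ is superadditive, and $\Jper(\lambda)\ge\lambda g(1/\lambda)$. If $\kappa\ge0$ and $g(\ell)\ge\alpha\ell-\kappa$ for all $\ell>0$, then $J_*(\lambda)\ge\alpha-\kappa\lambda$.
\end{lemma}
\begin{proof}
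Suppose that $(s,s+\ell)$ contains no point of an announced calendar. Given $\mathcal F(s)$, the stock $Y(s)$ is a constant, the increments of $D$ after $s$ form a copy of $D$, and the regular orders after $s$ are adapted to this copy. Hence the conditional expected cost on $[s,s+\ell)$ is at least $g(\ell)$. This gives the first two claims. The calendar cuts $[0,t)$ into at most $N(t)+1$ such intervals, so the expected cost up to $t$ is at least $\alpha t-\kappa(\E N(t)+1)$. This gives the third.
\end{proof}

For non-decreasing demand these bounds are exact. The proof is deferred to Appendix \ref{Ap:env}.

\begin{proposition}\label{P:env}
Let $D$ be non-decreasing and let $\check g$ be the greatest convex minorant of $g$ on $(0,\infty)$. Then
\[
\Jper(\lambda)=\lambda g(1/\lambda),\qquad J_*(\lambda)=\lambda\check g(1/\lambda).
\]
The value $J_*(\lambda)$ is approached by deterministic calendars with at most two interval lengths.
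\end{proposition}

\subsection{Linear costs.}
In the rest of this section costs are linear. For $r>0$ and $w\in(0,\infty]$, define
\[
G(\ell;r,w):=\inf_{b\in\mathbb R}\Big\{h\int_0^\ell\E(b-D(t))^+\diff t+r\int_{(\ell-w)^+}^\ell\E(D(t)-b)^+\diff t\Big\}.
\]

\begin{lemma}\label{L:G}
\textup{(1)} If $r\le p$ and $rw\le K$, then $g(\ell)\ge G(\ell;r,w)$.

\textup{(2)} If $0<\theta\le1$, then $G(\theta\ell;r,\theta w)\ge\theta^2G(\ell;r,w)$.
\end{lemma}
\begin{proof}
(1) For $Y=b-D+R$ we have $Y^+\ge(b-D)^+$ and $Y^-+R\ge(D-b)^+$. Moreover, $KR(\ell-)\ge r\int_{(\ell-w)^+}^\ell R(t)\,\diff t$. Adding these bounds gives the claim.

(2) The increments of $D$ are exchangeable, so $\E[D(\theta t)\mid D(t)]=\theta D(t)$. By Jensen's inequality, $\E(D(\theta t)-\theta b)^\pm\ge\theta\,\E(D(t)-b)^\pm$. The second factor $\theta$ comes from changing the time variable.
\end{proof}

\subsection{Reduction to non-decreasing demand.}
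Let $\overline D(t):=\sup_{s\le t}D(s)$ and
\[
M(t):=(\overline D(t)-\xi)^+,\qquad U(t):=\xi+M(t)-D(t).
\]
The process $U$ is $-D$ reflected at zero and started from its stationary law, and $M$ is its regulator. Hence $M$ is non-decreasing with stationary increments, and $\E M(t)=\mu t$.

Suppose that some orders, used against the demand $M$ with initial stock $b$, produce the inventory $Y^M$. Against $D$, with initial stock $b+a+\xi$, the same orders produce $Y=Y^M+a+U$. Linear costs are subadditive, so $f(Y)\le f(Y^M)+f(a+U)$. Choosing $a$ optimally, we obtain
\begin{equation}\label{transfer}
(\text{cost against }D)\ \le\ (\text{cost against }M)+J_0.
\end{equation}
For $b\ge0$, put $H_b(t):=\E(b-M(t))^+$ and $B_b(t):=\E(M(t)-b)^+$.

\begin{lemma}\label{L:M}
\textup{(1)} We have
\[
G(\ell;r,w)\ge\inf_{b\ge0}\Big\{h\int_0^\ell H_b(t)\,\diff t+r\int_{(\ell-w)^+}^\ell B_b(t)\,\diff t\Big\}.
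\]
\textup{(2)} For each $b\ge0$ there is a random variable $\tau_b\ge0$ such that
\[
H_b(t)=\mu\,\E(\tau_b-t)^+,\qquad B_b(t)=\mu\,\E(t-\tau_b)^+,\qquad t\ge0.
\]
\end{lemma}
\begin{proof}
(1) Let $b\ge0$ and $\eta:=\inf\{s:D(s)>b\}$. On $\{\eta>t\}$ we have $M(t)\le b$. On $\{\eta\le t\}$,
\[
(M(t)-b)^+\le D(\eta)-b+\Big(\sup_{s\le t-\eta}[D(\eta+s)-D(\eta)]-\xi\Big)^+.
\]
Given $D$ up to $\eta$, the last term has mean $\mu(t-\eta)$, and so does $D(t)-D(\eta)$. Therefore
\[
\E(M(t)-b)^+\le\E[D(t)-b;\eta\le t]\le\E(D(t)-b)^+.
\]
For $b<0$ the left-hand side equals $\E[D(t)-b]$, so the outer inequality still holds. The means are equal, so also $\E(b-M(t))^+\le\E(b-D(t))^+$. Thus replacing $D$ by $M$ does not increase the expression defining $G$. After this replacement, $b<0$ is worse than $b=0$.

(2) Let $A_1,A_2,A_3\ge0$ be the increments of $M$ over consecutive intervals of lengths $\varepsilon,t,\varepsilon$. For convex $\varphi$,
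\[
\varphi(A_1+A_2+A_3)+\varphi(A_2)\ge\varphi(A_1+A_2)+\varphi(A_2+A_3).
\]
By stationarity, $t\mapsto\E\varphi(M(t))$ is midpoint convex. Hence $H_b$ is convex, non-increasing and $\mu$-Lipschitz, and it tends to zero. Take $\tau_b$ with $\mathbb P(\tau_b>t)=-H_b'(t+)/\mu$. This gives the formula for $H_b$, and that for $B_b$ follows from $B_b(t)=H_b(t)-b+\mu t$.
\end{proof}

One may think of $\tau_b$ as the time that a unit ordered at level $b$ waits for its customer.

\section{The periodic calendar}

\begin{theorem}\label{T:per}
For linear costs, every $K\in(0,\infty]$ and every $\lambda>0$,
\[
\Jper(\lambda)\le\tfrac43J_*(\lambda)+J_0\le\tfrac73J_*(\lambda).
\]
\end{theorem}

The second inequality follows from the next lemma, which is proved in Appendix \ref{Ap:J0}.

\begin{lemma}\label{L:J0}
For linear costs, every policy costs at least $J_0$, even if discounted orders are allowed at all times. In particular, $J_0\le J_*(\lambda)$.
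\end{lemma}

\begin{proof}[Proof of Theorem \ref{T:per}]
Put $w=K/p$ and $G(\ell):=G(\ell;p,w)$. Use the following policy against $M$, with period $\ell$ and level $b\ge0$. At each discount time, restore the stock to $b$. During the first $(\ell-w)^+$ units of time of a period, cover any shortage by regular orders. After that, backorder. The stock never exceeds $b$, so the policy is feasible. If $w<\ell$, the expected shortage and premium cost of a period is
\[
KB_b(\ell-w)+p\int_{\ell-w}^\ell[B_b(t)-B_b(\ell-w)]\,\diff t=p\int_{\ell-w}^\ell B_b(t)\,\diff t.
\]
If $w\ge\ell$, it is $p\int_0^\ell B_b(t)\,\diff t$. The holding cost is $h\int_0^\ell H_b(t)\,\diff t$. By Lemma \ref{L:M}(1) and \eqref{transfer},
\begin{equation}\label{perup}
\Jper(1/\ell)\le G(\ell)/\ell+J_0.
\end{equation}

Now let $\lambda=1$ and write $\ell=n+\theta$, with $n\ge0$ an integer and $0<\theta\le1$. Lemma \ref{L:G}(2) and monotonicity in $w$ give $G(\theta)\ge\theta^2G(1)$. By superadditivity and Lemma \ref{L:G}(1),
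\[
g(\ell)\ge nG(1)+G(\theta)\ge(n+\theta^2)G(1)\ge(\ell-\tfrac14)G(1).
\]
Lemma \ref{L:lower} yields $J_*(1)\ge\frac34G(1)$, and \eqref{perup} completes the proof.
\end{proof}

When $M=D$, the policy just used attains the bound in Lemma \ref{L:G}(1). Thus
\begin{equation}\label{gG}
g(\ell)=G(\ell;p,K/p)\quad\text{for linear costs and non-decreasing }D.
\end{equation}

\section{The Poisson calendar}

\subsection{Upper bound.}

\begin{theorem}\label{T:poi}
For linear costs, every $K\in(0,\infty]$ and every $\lambda>0$, with $\rho$ and $C(\rho)$ as in \eqref{Crho},
\[
\Jpoi(\lambda)\le C(\rho)J_*(\lambda)+J_0\le(C(\rho)+1)J_*(\lambda).
\]
\end{theorem}

We normalize $\lambda=h=1$, so that $\rho=\min(p,K)$. Put
\[
z_0:=\log(1+\rho),\qquad c:=(1+1/\rho)z_0=C(\rho)/2.
\]
Since $\rho/(1+\rho)\le z_0\le\rho$, we have $c\ge1$ and $c-z_0=z_0/\rho\le1$. Define
\begin{align*}
\psi(z)&:=z^+-1+(1+\rho)e^{-z^+},&&z\in\mathbb R,\\
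\Lambda_{\ell,w}(z)&:=\int_0^\ell(z-t)^+\diff t+\rho\int_{(\ell-w)^+}^\ell(t-z)^+\diff t,&&z\ge0.
\end{align*}
The minimum of $\psi$ is $\psi(z_0)=z_0$. Therefore
\begin{equation}\label{P}
P:=\inf_{b,s\ge0}\mu\,\E\psi(\tau_b-s)\ge\mu z_0.
\end{equation}
By Lemma \ref{L:M},
\begin{equation}\label{GL}
G(\ell;\rho,w)\ge\inf_{b\ge0}\mu\,\E\Lambda_{\ell,w}(\tau_b).
\end{equation}

\begin{lemma}\label{L:P}
We have $\Jpoi(1)\le P+J_0$.
\end{lemma}
\begin{proof}
Fix $b,s\ge0$ and set $M(t)=0$ for $t<0$. Against $M$, at each discount time $T$, raise the cumulative supply, including the initial stock, to
\[
Z(T):=\max\{b+M(T-s),\,M(T)\}.
\]
Demand beyond $Z(T)$ is backordered until the next discount time if $p\le K$, and is met at once by regular orders otherwise. The policy is feasible because $Z$ is non-decreasing and $Z\ge M$.

At a time $T+u$ in the same cycle, the stock on hand is $(b-M(T+u)+M(T-s))^+$. The demand beyond $Z(T)$ is
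\[
(M(T+u)-M(T-s)-b)^+-(M(T)-M(T-s)-b)^+.
\]
The length of the cycle has density $e^{-u}$ and survival function $e^{-u}$. Hence, in both cases, a cycle that starts after time $s$ has expected cost
\[
\int_0^\infty e^{-u}\big[H_b(s+u)+\rho\,(B_b(s+u)-B_b(s))\big]\diff u=\mu\,\E\psi(\tau_b-s),
\]
by Lemma \ref{L:M}(2). The earlier cycles have finite total expected cost, and on average $t+1$ cycles start in $[0,t]$. Now apply \eqref{transfer}.
\end{proof}

The next lemma compares $\psi$ with $\Lambda$. Its proof is given in Appendix \ref{Ap:scalar}.

\begin{lemma}\label{L:scalar}
Let $z\ge0$ and $\beta:=c-3/2$.

\textup{(1)} For $0<\delta\le1$, we have $\Lambda_{c,c\delta}(z)\ge(2\delta-\delta^2)\,\frac c2\,\psi(z)$.

\textup{(2)} For $s\ge0$, we have
\[
c\,\Lambda_{c+s,1}(z)\ge\int_0^s\psi(z-u)\,\diff u+\psi(z)+\beta^+\psi(z-s)-\beta^-z_0.
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{T:poi}]
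We claim that
\begin{equation}\label{line}
G(\ell;\rho,1)\ge\frac{2\ell-1}{2c}\,P,\qquad\ell>0.
\end{equation}
If $\ell\le c$, put $\delta=\min(1,1/\ell)$. Lemma \ref{L:G}(2) with $\theta=\ell/c$, then \eqref{GL} and Lemma \ref{L:scalar}(1), give
\[
G(\ell;\rho,1)\ge\frac{\ell^2}{c^2}\,G(c;\rho,c\delta)\ge\frac{\ell^2(2\delta-\delta^2)}{2c}\,P.
\]
The last numerator equals $2\ell-1$ if $\ell\ge1$, and equals $\ell^2\ge2\ell-1$ otherwise. If $\ell=c+s$ with $s>0$, then \eqref{P}, \eqref{GL} and Lemma \ref{L:scalar}(2) give
\[
c\,G(\ell;\rho,1)\ge(s+1+\beta^+)P-\beta^-\mu z_0\ge(s+1+\beta)P=(\ell-\tfrac12)P.
\]
This proves \eqref{line}. By Lemmas \ref{L:G}(1) and \ref{L:lower}, $J_*(1)\ge P/(2c)$. Lemmas \ref{L:P} and \ref{L:J0} complete the proof.
\end{proof}

\subsection{Lower bound.}
We return to general convex $f$ and general $\lambda$. Let $a:=\inf\{x:f'(x+)+\lambda K\ge0\}\in[-\infty,\infty)$ and
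\[
\tilde f(x):=\min_{r\ge0}\{f(x+r)+\lambda Kr\}=f(x\vee a)+\lambda K(a-x)^+,
\]
with $\tilde f=f$ when $a=-\infty$. The function
\[
v(y):=\int_0^\infty e^{-\lambda t}\,\E\tilde f(y-D(t))\,\diff t
\]
is convex and tends to infinity as $|y|\to\infty$. Let $b$ minimize it. The following lemma is proved in Appendix \ref{Ap:poi}.

\begin{lemma}\label{L:poilow}
We have $\Jpoi(\lambda)\ge\lambda v(b)$.
\end{lemma}

If $D$ is non-decreasing, then $v$ is strictly decreasing below $a$, so $b\ge a$. The \emph{hybrid barrier policy}, in the terminology of \cite{PYZ}, keeps the stock at or above $a$ by regular orders and restores it to $b$ at discount times. Recall that $L>0$ is \emph{new better than used in expectation} (NBUE) if it stochastically dominates the variable $L_e$ with density $\mathbb P(L>t)/\E L$. Constants and Erlang variables are NBUE.

\begin{theorem}\label{T:nbue}
Let $D$ be non-decreasing. Then the hybrid barrier policy attains $\Jpoi(\lambda)=\lambda v(b)$, and it costs at most $\Jpoi(\lambda)$ under every renewal calendar with NBUE intervals of mean $1/\lambda$. In particular, $\Jper(\lambda)\le\Jpoi(\lambda)$.
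\end{theorem}
\begin{proof}
In the absence of further discounts, the stock is $Y(t)=a\vee(b-D(t))$ and the regular orders are $R(t)=(a-b+D(t))^+$. Let $k(t):=\E[\int_0^tf(Y(s))\,\diff s+KR(t)]$ and $V(t):=\E v(Y(t))$. The Markov property and integration by parts give $V(t)=\int_t^\infty e^{-\lambda(u-t)}\,\diff k(u)$, so that
\[
k(t)=V(0)-V(t)+\lambda\int_0^tV(u)\,\diff u.
\]
The function $V$ is non-decreasing, because $Y$ moves down from the minimizer of the convex function $v$. It has polynomial growth, and an NBUE variable $L$ has all moments. If $\E L=1/\lambda$, it follows that
\[
\E k(L)=v(b)-\E V(L)+\E V(L_e)\le v(b),
\]
with equality for exponential $L$. The average cost is $\lambda\E k(L)$ by the renewal-reward theorem. Now apply Lemma \ref{L:poilow}.
\end{proof}

Since $J_*\le\min(\Jper,\Jpoi)$, Theorems \ref{T:per}, \ref{T:poi} and \ref{T:nbue} answer the first question of the introduction.

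\begin{corollary}
For linear costs, $\frac37\Jper\le\Jpoi\le(C(\rho)+1)\Jper$. If in addition $D$ is non-decreasing, then $\Jper\le\Jpoi\le C(\rho)\Jper$.
\end{corollary}

\section{Optimality of even spacing}
In this section $D$ is non-decreasing, with L\'evy measure $\nu$ and integrated tail
\[
\Pi(x):=\int_{(0,\infty)}(z-x)^+\,\nu(\diff z),\qquad x\ge0.
\]

\begin{theorem}\label{T:iff}
Let $D$ be non-decreasing.
\begin{enumerate}
\item Let $K=\infty$. Then $\Jper(\lambda)=J_*(\lambda)$ for all $\lambda>0$ and all $f$ as in Assumption \ref{A} if and only if $\sqrt\Pi$ is convex on $[0,\infty)$.
\item We have $\Jper(\lambda)=J_*(\lambda)$ for all $\lambda>0$, all such $f$ and all $K\in(0,\infty)$ if and only if $\nu=0$.
\end{enumerate}
In both parts, if the condition fails, then for some linear costs a deterministic calendar with two interval lengths is strictly better than the periodic calendar of the same frequency.
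\end{theorem}

By Proposition \ref{P:env}, we must decide when $g$ is convex. For $\ell>0$, consider the subordinator $Z_\ell(s):=\ell D(\ell s)$. Its mean rate is $\mu\ell^2$ and its integrated tail is $\Pi_\ell(x):=\ell^2\Pi(x/\ell)$. Let $j_\ell:(0,\infty)\to[0,\infty)$ be the non-increasing inverse of the tail of its L\'evy measure. The jumps of $Z_\ell$ can then be realized as $j_\ell(u)$ at the atoms $(s,u)$ of a unit-rate Poisson measure on $(0,\infty)^2$. With $Q_\ell(u):=\int_0^uj_\ell(y)\,\diff y$, we have $Q_\ell(u)=\ell^2Q_1(u/\ell)$ and
\begin{equation}\label{conj}
Q_\ell(u)=\inf_{x\ge0}\{ux+\Pi_\ell(x)\},\qquad\Pi_\ell(x)=\sup_{u>0}\{Q_\ell(u)-ux\}.
\end{equation}
Both identities follow from $\Pi_\ell(x)=\int_0^\infty(j_\ell(y)-x)^+\diff y$.

The necessity of both conditions rests on the following limit, proved in Appendix \ref{Ap:limit}.

\begin{lemma}\label{L:limit}
Fix $h>0$ and $K\in(0,\infty]$, and let $g_\varepsilon$ be the function \eqref{g} for linear costs with $p=2/\varepsilon$. With $A(\ell):=\ell^2-((\ell-K/2)^+)^2$,
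\[
\lim_{\varepsilon\downarrow0}\frac{g_\varepsilon(\varepsilon\ell)}{\varepsilon}=\inf_{b\ge0}\{h\ell b+A(\ell)\Pi(b)\}=A(\ell)\,Q_1\Big(\frac{h\ell}{A(\ell)}\Big).
\]
\end{lemma}

\subsection{Proof for the case of one supply mode.}
(i) Suppose that $\sqrt\Pi$ is convex. Then $\Pi_\ell(x)$ is jointly convex in $(\ell,x)$, being the square of the non-negative convex function $\ell\sqrt{\Pi(x/\ell)}$. By \eqref{conj}, $Q_\ell(u)$ is convex in $\ell$.

Let $\ell=w_0\ell_0+w_1\ell_1$, where $w_i\ge0$ and $w_0+w_1=1$. Realize $Z_{\ell_0}$ and $Z_{\ell_1}$ with the same Poisson measure. Then $\hat Z:=w_0Z_{\ell_0}+w_1Z_{\ell_1}$ is a subordinator with the non-increasing jump function $w_0j_{\ell_0}+w_1j_{\ell_1}$. Its integrated tail therefore satisfies
\[
\hat\Pi(x)=\sup_{u>0}\{w_0Q_{\ell_0}(u)+w_1Q_{\ell_1}(u)-ux\}\ge\Pi_\ell(x).
\]
Its mean rate is $\mu(w_0\ell_0^2+w_1\ell_1^2)=\mu\ell^2+\gamma\ell$ for some $\gamma\ge0$.

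Let $\hat Z^0$ and $Z^0_\ell$ be independent centered versions of $\hat Z$ and $Z_\ell$. Let $\varphi$ be smooth and convex with bounded derivatives. The generator of $Z_\ell^0$ maps $\varphi$ to $\int_0^\infty\varphi''(\cdot+x)\Pi_\ell(x)\,\diff x$, and similarly for $\hat Z^0$. Hence, with $W(r):=\hat Z^0(r)+Z_\ell^0(s-r)$,
\[
\frac{\diff}{\diff r}\E\varphi(W(r))=\E\int_0^\infty\varphi''(W(r)+x)\,[\hat\Pi(x)-\Pi_\ell(x)]\,\diff x\ge0,\qquad0<r<s.
\]
It follows that $\hat Z(s)/\ell$ dominates $D(\ell s)+\gamma s$ in convex order.

For levels $b_0,b_1$, put $b:=(w_0\ell_0b_0+w_1\ell_1b_1)/\ell$. Convexity of $f$, with weights $w_i\ell_i/\ell$, gives
\begin{align*}
\sum_{i=0}^1w_i\int_0^{\ell_i}\E f(b_i-D(t))\,\diff t
&=\int_0^1\sum_{i=0}^1w_i\ell_i\,\E f\Big(b_i-\frac{Z_{\ell_i}(s)}{\ell_i}\Big)\diff s\\
&\ge\ell\int_0^1\E f\Big(b-\frac{\hat Z(s)}\ell\Big)\diff s
\ge\ell\int_0^1\E f(b-D(\ell s)-\gamma s)\,\diff s.
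\end{align*}
To remove the extra drift, set $y(s):=b-\gamma/2-D(\ell s)$. Then
\[
f(b-D(\ell s)-\gamma s)\ge f(y(s))-\gamma(s-\tfrac12)f'(y(s)+).
\]
The function $s\mapsto f'(y(s)+)$ is non-increasing, so its integral against $s-\frac12$ over $[0,1]$ is non-positive. The preceding chain is thus bounded below by $\ell\int_0^1\E f(y(s))\,\diff s\ge g(\ell)$. Minimizing over $b_0,b_1$ shows that $g$ is convex.

(ii) Conversely, suppose that $g$ is convex for all linear costs. By Lemma \ref{L:limit} with $K=\infty$, $Q_\ell(h)$ is convex in $\ell$ for each $h>0$. By \eqref{conj}, $\Pi_\ell(x)$ is jointly convex. It is non-negative and homogeneous of degree two, so its square root is the gauge of the convex set $\{(\ell,x):\Pi_\ell(x)\le1\}$, and hence is convex. Setting $\ell=1$ proves part (1). \qed

\subsection{Proof for the case of two supply modes.}
(i) Suppose that $g$ is convex for all linear costs with $K=2$. The limit in Lemma \ref{L:limit} is then convex in $\ell$. For $\ell\ge1$ we have $A(\ell)=2\ell-1$, so the limit is also an infimum of affine functions there. It is therefore affine on $[1,\infty)$. Dividing by $2\ell-1$ and using
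\[
\frac{h\ell}{2\ell-1}=\frac h2\Big(1+\frac1{2\ell-1}\Big),
\]
we see that $Q_1$ is affine on $(h/2,h]$. As $h$ is arbitrary, $Q_1$ is affine on $(0,\infty)$. Since $Q_1(0+)=0$ and $0\le Q_1\le\Pi(0)$, this forces $Q_1=0$, that is, $\nu=0$.

(ii) Conversely, let $D(t)=\mu t$. For $0\le\theta\le K\mu$, put $F_\theta(y):=\mu^{-1}\int_{-\infty}^y(\theta-f(x))^+\diff x$, so that $0\le F_\theta'\le K$. Along any path $Y(t)=b-\mu t+R(t)$, the chain rule gives
\[
\int_0^\ell(\theta-f(Y(t)))^+\diff t\le F_\theta(\infty)+KR(\ell-).
\]
Hence $g(\ell)\ge\theta\ell-F_\theta(\infty)$.

For each $\ell$, equality holds for some $\theta$. If $\mu\ell$ is at most the length of $\{f\le K\mu\}$, choose $\theta$ and $b$ with $\{f<\theta\}\subset[b-\mu\ell,b]\subset\{f\le\theta\}$, and take $R=0$. Otherwise take $\theta=K\mu$, let $Y$ run through $\{f\le\theta\}$, and hold it at a zero of $f$ by regular orders for the spare time. Thus $g$ is a supremum of affine functions, which proves part (2). \qed

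\section{Examples}

\subsection{The condition on the jumps.}
If $\nu$ has a log-convex density on $(0,\infty)$, then $\Pi$ is log-convex and $\sqrt\Pi$ is convex. This covers gamma and inverse Gaussian demand, and compound Poisson demand with hyperexponential sizes. Jumps uniform on $(0,1)$ are a boundary case, with $\sqrt{\Pi(x)}$ proportional to $(1-x)^+$. If $\nu$ gives no mass to an interval below the top of its support, then $\sqrt\Pi$ is strictly concave there. The condition therefore fails for every integer-valued demand.

When the condition holds and $K=\infty$, the optimized cost $(\kappa+g(\ell))/\ell$ of periodic review with a fixed charge $\kappa$ per review is quasi-convex in the period $\ell$.

\subsection{Sharpness.}

\begin{proposition}\label{P:sharp}
In \eqref{main}, the coefficient $4/3$ cannot be lowered, and $C(\rho)$ cannot be lowered for any $\rho>0$. This remains true if $D$ is required to be non-decreasing, or to have a Brownian component and no negative jumps. For general convex $f$, the ratio $\Jper/J_*$ is unbounded, even for Poisson demand.
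\end{proposition}
\begin{proof}
Take $\lambda=1$ and $K=p$.

(i) Let $h=1$, $p=\rho$ and $D(t)=t$. Then $J_0=0$, and
\[
\Jpoi=\min_z\psi(z)=\log(1+\rho),\qquad J_*=\Jper=\min_b\int_0^1f(b-t)\,\diff t=\frac{\rho}{2(1+\rho)}.
\]
The ratio is exactly $C(\rho)$.

(ii) Let $D$ be a Poisson process of rate $\varepsilon\le1$. Fix an integer $n\ge0$ and let
\[
f(x)=(x-n)^++px^-,\qquad p=(n+2)!\,\varepsilon^{-n-1}.
\]
The function $b\mapsto\int_0^\ell\E f(b-D(t))\,\diff t$ is convex, and affine between integers. As $\varepsilon\downarrow0$, its values at $n-1$, $n$, $n+1$, $n+2$ tend to $\infty$, $\ell^{n+2}$, $\ell$, $2\ell$. Its minimum thus tends to $\min(\ell^{n+2},\ell)$. Regular orders are useless when $\ell=1$, because $f$ is $K$-Lipschitz. Hence $\Jper(1)\to1$.

Take $\theta<1<L$ and $w=(L-1)/(L-\theta)$, so that $w\theta+(1-w)L=1$. Proposition \ref{P:env} gives
\[
\limsup_{\varepsilon\downarrow0}J_*(1)\le w\theta^{n+2}+(1-w)L=1-w(\theta-\theta^{n+2}).
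\]
As $L\to\infty$ we have $w\to1$. For $n=0$ the costs are linear, and $\theta=1/2$ gives the limit $3/4$. For large $n$ and $\theta$ near $1$, the limit is arbitrarily small.

(iii) In (i), and in (ii) with $n=0$, add to $D$ an independent Brownian motion of variance $\sigma^2\le1$. The supremum of the new process $-D$ is at most $\sigma$ times its value for $\sigma=1$, so $J_0\to0$ as $\sigma\downarrow0$. The quantities $G(\ell)$ and $\min v$ converge to their values for $\sigma=0$, since $f$ and $\tilde f$ are Lipschitz. We still have $\Jpoi\ge\min v$ and $\Jper\ge G(1)$. In (i), \eqref{perup} gives $J_*\le G(1)+J_0$. In (ii), choose at time zero the period $\theta$ with probability $w\theta$ and the period $L$ otherwise. This calendar has frequency one, so \eqref{perup} gives $J_*\le wG(\theta)+(1-w)G(L)+J_0$. Letting $\sigma\downarrow0$ recovers the same ratios.
\end{proof}

For $\rho=1,9,99$, the constant $C(\rho)$ is about $2.77$, $5.12$, $9.30$. The Poisson model can therefore overstate the cost of the periodic model severalfold, but for linear costs the factor grows only logarithmically in $\rho$.

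\appendix
\section{Proofs}

\subsection{Proof of Proposition \ref{P:env}}\label{Ap:env}
A supporting line of $\check g$ has a non-positive intercept, since $g(0+)=0$. Both lower bounds therefore follow from Lemma \ref{L:lower}.

For the upper bounds, we first show that we may assume $R\le D$ in \eqref{g}. Let $f(x_0)=0$, and replace $(b,R)$ by $b'=b\vee x_0$ and $R'=(R+b-b')^+\wedge D$. Then $R'\le R$, and the inventory $Y$ becomes $b'\wedge(Y\vee(b'-D))$, which lies between $Y$ and $x_0$. The cost does not increase. A policy with $R\le D$ never exceeds its starting level, so it can be repeated in every period. This proves the formula for $\Jper$.

Next, let $1/\lambda=w\ell_0+(1-w)\ell_1$, and take nearly optimal policies of this kind for $\ell_0,\ell_1$, with levels $b_0,b_1$. Let the $k$-th round of the calendar consist of $\lfloor wk\rfloor$ intervals of length $\ell_0$ followed by $k-\lfloor wk\rfloor$ of length $\ell_1$. This calendar has frequency $\lambda$. Use the corresponding policy in each interval, unless the opening stock exceeds its level, in which case order nothing.

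An exceptional interval starts with stock between $b_0$ and $b_1$, so its conditional expected cost is bounded. The expected number of exceptional intervals per round is also bounded, since they end once the demand has exceeded $|b_1-b_0|$. They do not affect the average cost, and so $J_*(\lambda)\le\lambda[wg(\ell_0)+(1-w)g(\ell_1)]$. The infimum of the right-hand side is $\lambda\check g(1/\lambda)$. \qed

\subsection{Proof of Lemma \ref{L:J0}}\label{Ap:J0}
Take a policy of finite cost, and put $R=R_c+R_p$ and $U_0=\overline D-D$. For $q>0$, let $\xi_q$ be $U_0$ at an independent exponential time of rate $q$. By time reversal, $\xi_q$ has the law of the supremum of $-D$ up to that time. Hence $J_q:=\min_a\E f(a+\xi_q)\to J_0$ as $q\downarrow0$.

Let $a$ attain $J_q$. By the first-order condition, there is a non-decreasing function $\phi$, equal to $-p$ below $-a$ and to $h$ above $-a$, with $\E\phi(\xi_q)=0$. It satisfies $\E[\xi_q\phi(\xi_q)]=J_q$. Let $u(y)$ be the expectation of $\int_0^\infty e^{-qt}\phi(U_0(t))\,\diff t$ when the reflected process starts at $y\ge0$. Then $u(y)\ge u(0)=0$.

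We have $f(Y)\ge\phi(U_0)Y$ and $Y=U_0+Y(0)+R-\overline D$. By Fubini's theorem and the strong Markov property,
\[
\E\int_0^\infty e^{-qt}f(Y(t))\,\diff t\ge\frac{J_q}q+u(0)\,\E Y(0)+\E\int_{(0,\infty)}e^{-qt}u(U_0(t))\,\diff(R-\overline D)(t).
\]
All terms are integrable, because finite cost implies $\int_0^\infty e^{-qt}\E|Y(t)|\,\diff t<\infty$. The last term is non-negative, since $\overline D$ increases only when $U_0=0$. Multiply by $q$ and let $q\downarrow0$. The upper limit of these Abel means is at most the upper limit of the time averages, which proves the lemma. \qed

\subsection{Proof of Lemma \ref{L:scalar}}\label{Ap:scalar}
(1) First let $\delta=1$. For $0\le z\le c$, with $y:=z_0-z$,
\[
\tfrac2c\Lambda_{c,c}(z)=\frac{z^2+\rho(c-z)^2}{c}=z_0+\frac\rho{z_0}y^2,\qquad\psi(z)=z_0+e^y-1-y.
\]
The function $(e^y-1-y)/y^2=\int_0^1(1-t)e^{ty}\diff t$ is increasing. For $y\le z_0$ it is thus at most $(\rho-z_0)/z_0^2$, which is at most $\rho/z_0$ because $c\ge1$. This proves the claim on $[0,c]$. For $z\ge c$, the slope of $\frac2c\Lambda_{c,c}$ is $2$ and that of $\psi$ is less than $1$.

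For general $\delta$, note that $(t-z)^+/t$ is non-decreasing in $t$. The range $t\ge c(1-\delta)$ therefore carries at least as large a share of $\int_0^c(t-z)^+\diff t$ as of $\int_0^ct\,\diff t$. The latter share is $2\delta-\delta^2$. Hence $\Lambda_{c,c\delta}\ge(2\delta-\delta^2)\Lambda_{c,c}$.

(2) We first treat $s=0$, where the claim is
\begin{equation}\label{s0}
c\,\Lambda_{c,1}(z)\ge(1+\beta^+)\psi(z)-\beta^-z_0.
\end{equation}
If $\beta\ge0$, this is part (1) with $\delta=1/c$. For $\beta<0$, we use
\[
\Lambda_{c,1}'(z)=\min(z,c)-\rho\min((c-z)^+,1),\qquad\psi'(z)=z-\psi(z),\qquad z>0.
\]
On $[0,z_0]$, the function $\Lambda_{c,1}'-\psi'=\psi(z)-\rho\min(c-z,1)$ is convex and vanishes at both ends, so it is non-positive. For $z\ge z_0$,
\[
\Lambda_{c,1}'(z)=\min((1+\rho)(z-z_0),c)\ge1-e^{z_0-z}=\psi'(z).
\]
Thus both $\Lambda_{c,1}-\psi$ and $\Lambda_{c,1}$ are minimized at $z_0$, where $\Lambda_{c,1}(z_0)=cz_0/2$. Consequently,
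\[
c\,\Lambda_{c,1}(z)-\psi(z)\ge(c^2/2-1)z_0\ge\beta z_0,
\]
which proves \eqref{s0}.

For $s>0$, we have the identity
\[
I:=\Lambda_{c+s,1}(z)-\Lambda_{c,1}((z-s)^+)=\int_0^s\psi(z-u)\,\diff u+\psi(z)-\psi(z-s).
\]
Indeed, since $\psi(z)+\psi'(z)=z$ for $z>0$ and $\psi(z)=\rho$ for $z\le0$, both sides equal $\int_0^s(z-u)\,\diff u$ if $z\ge s$, and $z^2/2+\rho(s-z)$ if $z<s$. In particular $I\ge0$, so
\[
c\,\Lambda_{c+s,1}(z)\ge I+c\,\Lambda_{c,1}((z-s)^+).
\]
Applying \eqref{s0} at $(z-s)^+$ completes the proof. \qed

\subsection{Proof of Lemma \ref{L:poilow}}\label{Ap:poi}
Let $\hat R(s):=R_c(s)-R_c(T(N(s)))$ be the regular orders since the last discount time. We have $R_c(t)\ge\int_{(0,t]}\hat R(s-)\,\diff N(s)$, so the compensation formula gives $\E R_c(t)\ge\lambda\,\E\int_0^t\hat R(s)\,\diff s$. For $T(i)\le s<T(i+1)$,
\[
f(Y(s))+\lambda K\hat R(s)\ge\tilde f\big(Y(T(i))-D(s)+D(T(i))\big).
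\]
Keep only the first $n$ units of time of each cycle that starts by time $t-n$, and condition on $\mathcal F(T(i))$. The expected cost up to $t$ is then at least
\[
\lambda(t-n)\min_{y}\int_0^ne^{-\lambda u}\,\E\tilde f(y-D(u))\,\diff u.
\]
Divide by $t$, and let $t\to\infty$ and then $n\to\infty$. The functions being minimized are continuous, tend to infinity with $|y|$, and increase to $v$. Their minima therefore converge to $v(b)$. \qed

\subsection{Proof of Lemma \ref{L:limit}}\label{Ap:limit}
By \eqref{gG},
\[
\frac{g_\varepsilon(\varepsilon\ell)}\varepsilon=\inf_{b\ge0}\Big\{h\int_0^\ell\E(b-D(\varepsilon s))^+\diff s+\frac2\varepsilon\int_{(\ell-K/2)^+}^\ell\E(D(\varepsilon s)-b)^+\diff s\Big\}.
\]
The function $(\cdot-b)^+$ is superadditive on $[0,\infty)$, so summing over the jumps gives $\E(D(t)-b)^+\ge t\,\Pi(b)$. Also $\E(b-D(t))^+\ge b-\mu t$. These bounds are uniform in $b$ and give the lower limit.

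For $0<b'<b$, the compensation formula gives
\[
\E(D(t)-b)^+\le\int_0^t\big[\mu\,\mathbb P(D(s)>b')+\Pi(b-b')\big]\diff s.
\]
Letting $t\downarrow0$ and then $b'\downarrow0$ shows that $\E(D(t)-b)^+/t\to\Pi(b)$ for every $b>0$. This gives the upper limit, because $\Pi$ is continuous at zero. The last equality of the lemma is \eqref{conj}. \qed

\end{document}
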